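# Weight Vector Decomposition and Universal Error Estimation for Binary Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension is comparable to the sample size, the error of a classifier is usually estimated by holding out data, by retraining, or by a formula derived for one training algorithm. This paper shows that none of these is needed for Gaussian classes with an unknown common covariance. We construct one explicit function of the training set, the weight vector and the bias that consistently estimates the probability of misclassification of *every* rotation-equivariant algorithm. The algorithm may be unknown, randomized, nonconvex, discontinuous or designed to overfit the estimator. The covariance may have any spectrum bounded away from zero and infinity, and the dimension may exceed the sample size. The construction splits an arbitrary weight vector into a combination of regularized discriminant directions and a residual that is proved to be pure noise. It follows that weight vector tuning can be carried out for any such classifier, with asymptotically oracle performance, without a test set or a second fit. Finally, we prove that no universal estimator exists if either equivariance or the common covariance is dropped.

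## I. Introduction

A binary linear classifier is specified by a weight vector and a bias. Its probability of misclassification depends on these two objects and on the population. Estimating that probability from the training set appears to require something more, namely a description of how the weight vector was obtained, since this governs how much it has overfitted.

The difficulty is central to the weight vector tuning method of Niyazi, Kammoun, Dahrouj, Alouini and Al-Naffouri [1]. They take the finished weight vector of an arbitrary classifier and rescale, by a scalar $\alpha$, its component orthogonal to the difference of the sample means. Their experiments show that this can repair a poorly chosen hyperparameter without retraining. For Linear Discriminant Analysis (LDA) they select $\alpha$ with a G-estimator, that is, an error estimator that is consistent as dimension and sample size grow together. For the Support Vector Machine (SVM) and their other classifiers, $\alpha$ is assessed with the true distribution or with test data. Cross-validation would bring back the retraining that the method is meant to avoid. The method therefore calls for a G-estimator that, like the tuning itself, sees only the finished weight vector.

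Existing estimators that avoid retraining use the structure of the algorithm. Regularized LDA (R-LDA) and other spectral rules are analyzed through their explicit formulas [2], [3]. Approximate leave-one-out, generalized cross-validation and observable adjustments use the derivatives of a penalized fit [4]–[6]. Estimators for iterative methods use the whole trajectory [7]. To our knowledge, no earlier estimator is consistent in this regime for an unspecified algorithm given only its training set and its output.

The first part of this paper constructs a decomposition of a generic weight vector. When the class means are known, the component orthogonal to their difference is pure noise. When they are estimated, it is shown in [1] that this fails. We recover the property by removing the whole family of R-LDA directions, with complex regularization parameters, in place of a single direction. The second part turns the decomposition into a surrogate population, computed from the training set, on which every rotation-equivariant linear classifier has asymptotically the same error as on the true population.

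A further finding concerns distinct class covariances. The LDA estimator of [1] extends to this case, but we show that no universal estimator does. Two noncommuting covariances can reveal the orientation of the population, which lets an equivariant algorithm use prior knowledge that cannot be told apart from overfitting.

Several ingredients come from earlier work. Averaging over rotations is the standard way to study equivariant algorithms [8], [9]. The matrix $\Xi$ below is the Ledoit–Péché shrinkage [10], evaluated off the real axis as in [11]. Lemma 2 is a quantitative form of known R-LDA identities [2]. Lemma 3 is an eigenstate thermalization estimate. Much sharper entrywise estimates are proved in [12] under regularity conditions on the spectrum; see also [13]. We need an operator norm bound without such conditions, and we prove it with a change of variables in the manner of [14] and Hadamard's three-circle theorem. Lemma 5 consists of Schwinger–Dyson identities on the orthogonal group, of the kind used in [15].

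The main contributions are:

- A decomposition of any equivariant weight vector into an explicit part and pure noise (Theorem 1).
- A single G-estimator for all rotation-equivariant linear classifiers, which also covers nonlinear rules built on a few learned projections (Theorem 2 and Corollary 1).
- Weight vector tuning with oracle performance and no retraining (Corollaries 2 and 3).
- Impossibility of universal estimation without equivariance, or with distinct covariances (Theorem 3).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $[A,B]=AB-BA$. The symbol $\Phi$ denotes the standard Gaussian distribution function, and $\mathrm i=\sqrt{-1}$. Transposes are never conjugated. The positive constants $c,C$ may change from line to line and depend only on the constant $\Theta$ of Section III, as do the constants in $O(\cdot)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C\exp(-cn^{1/10})$, uniformly over the populations and algorithms considered. The sample size $n$ is always taken sufficiently large.

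## II. Weight Vector Decomposition Procedure

The training set $\mathcal T$ consists of $n_i$ independent points from $\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^p$, $i=0,1$, and $n=n_0+n_1$. A test point $x$ comes from class $i$ with a given probability $\pi_i$. The rule $\mathbb 1\{w^Tx+w_0>0\}$ has probability of misclassification

$$
\varepsilon(w,w_0)=\pi_0\Phi\left(\frac{w^T\mu_0+w_0}{\sqrt{w^T\Sigma w}}\right)+\pi_1\Phi\left(-\frac{w^T\mu_1+w_0}{\sqrt{w^T\Sigma w}}\right).\tag{1}
$$

### A. Equivariant Classifiers

An *algorithm* is a measurable function of $\mathcal T$ and an independent random seed. Its output is a vector in $\mathbb R^p$ or a matrix with $p$ rows. The algorithm, or its output, is *equivariant* if for every orthogonal $O$ the output on $O\mathcal T$ has the law of $O$ times the output on $\mathcal T$. Nothing is required of the bias.

Examples include LDA, R-LDA, linear SVM, logistic regression and LDA ensembles with Gaussian random projections. Gradient descent with any loss, from an isotropic initialization, is another. Choosing hyperparameters or stopping times by cross-validation preserves equivariance. Methods that single out the coordinate axes, such as the lasso, are not equivariant.

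### B. Decomposition of the Weight Vector

Let $\hat\mu_0,\hat\mu_1$ be the sample means, $\hat\mu=\hat\mu_1-\hat\mu_0$, and $N=n-2$. Let $S=\sum_{j=1}^p\lambda_ju_ju_j^T$ be the pooled sample covariance, with divisor $N$. Define

$$
\hat M=\Big[\sqrt{\tfrac{n_0}N}\,\hat\mu_0,\ \sqrt{\tfrac{n_1}N}\,\hat\mu_1\Big],\qquad G(z)=(S-zI)^{-1},\qquad \tau(z)=\frac1{1-\frac1N\operatorname{tr}SG(z)}.
$$

When $p<N$, the value $\tau(0)=(1-p/N)^{-1}$ is the correction factor in the G-estimator of [1].

Put $\eta=n^{-1/100}$ and $z_j=\lambda_j+\mathrm i\eta$, and let

$$
K=\eta\sum_j\operatorname{Im}[G(z_j)]\,\hat M\hat M^Tu_ju_j^T,\qquad\text{so that}\qquad u_l^TKu_j=\frac{\eta^2\,u_l^T\hat M\hat M^Tu_j}{(\lambda_l-\lambda_j)^2+\eta^2}.
$$

We decompose a weight vector as

$$
w=Kb+r,\qquad b=(K+\eta^2I)^{-1}w,\qquad r=\eta^2b.\tag{2}
$$

This is a ridge regression of $w$ on the R-LDA directions $\operatorname{Im}[G(z_j)]\hat\mu_i$, and $r$ is its residual. For a matrix $B$ with $p$ rows, write

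$$
[r]_B=\sup\big\{\|B^Tf(S)r\|:\ f:\mathbb R\to[-1,1]\text{ is 1-Lipschitz}\big\}.
$$

**Lemma 1** *The matrix $K$ is positive semidefinite. If $\|w\|\le1$ and $\|S\|+\|\hat M\|\le C$, then $\|r\|\le1$ and $[r]_{\hat M}\le C\sqrt\eta$.*

**Proof:** Let $k_t$ be the Cauchy density with center $t$ and scale $\eta/2$. The convolution of two such densities has scale $\eta$, so

$$
K=\pi\eta\int k_t(S)\hat M\hat M^Tk_t(S)\,dt\succeq0 .
$$

By (2), $\|r\|\le1$ and $r^TKr\le\eta^2/4$. Hence $\int\|\hat M^Tk_t(S)r\|^2dt\le\eta$. We may assume that $f$ is supported in an interval of length $C$. It differs uniformly from $\int f(t)k_t\,dt$ by $O(\eta\log(1/\eta))$. The Cauchy–Schwarz inequality completes the proof. ∎

## III. Asymptotic Analysis of a Generic Linear Classifier

### A. Asymptotic Analysis

For a fixed $\Theta>1$, the growth regime assumptions are:

- (a) $\Theta^{-1}\le p/n\le\Theta$ and $|p/n-1|\ge\Theta^{-1}$;
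- (b) $n_i/n\ge\Theta^{-1}$, $i=0,1$;
- (c) $\|\mu_i\|\le\Theta$, $i=0,1$;
- (d) $\|\Sigma\|\le\Theta$;
- (e) $\lambda_{\min}(\Sigma)\ge\Theta^{-1}$.

The means are deterministic and may be aligned with $\Sigma$ in any way. The spectrum need not converge and may contain spikes and gaps. Below, $c_0>0$ is a sufficiently small absolute constant.

#### 1) The Residual of the Weight Vector

First, define

$$
\Xi=\sum_j\xi_ju_ju_j^T,\qquad
\xi_j=\begin{cases}\lambda_j|\tau(z_j)|^2,&\lambda_j>0,\\[2pt] \dfrac{N\eta}{p-N}\operatorname{Im}\tau(\mathrm i\eta),&\lambda_j=0.\end{cases}
$$

**Theorem 1** *(The residual is noise) Assume (a)–(e). Let $[w,y]$ be equivariant with $\|w\|,\|y\|\le1$, and let $r$ be given by (2). Then w.o.p.*

$$
|r^T\mu_0|+|r^T\mu_1|+|r^T\Sigma y-r^T\Xi y|\le n^{-c_0}.
$$

**Proof:** See Appendix C-B.

Thus $r^Tx$ by itself carries asymptotically no class information. Its covariance with any other equivariant score can be computed from the training set.

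#### 2) G-estimator of the Probability of Misclassification

Let

$$
\tilde K=\eta\sum_j\operatorname{Im}[\tau(z_j)G(z_j)]\,\hat M\hat M^Tu_ju_j^T,\qquad L=\eta\sum_j\operatorname{Im}[\tau(z_j)]\,u_ju_j^T.
$$

Define the surrogate means $\tilde\mu_i$ and the symmetric surrogate covariance $\tilde\Sigma$ by

$$
\tilde\mu_i=\hat\mu_i-(K+\eta^2I)^{-1}L\hat\mu_i,\qquad
w^T\tilde\Sigma w=(\tilde Kb)^TS(\tilde Kb)+r^T\Xi(2w-r),\tag{3}
$$

where $b$ and $r$ are the linear functions of $w$ in (2). These statistics depend only on $\mathcal T$. They require one eigendecomposition and $O(p^3)$ further operations.

The *universal G-estimator* $\hat\varepsilon(w,w_0)$ is (1) evaluated at $(\tilde\mu_0,\tilde\mu_1,\tilde\Sigma)$. More generally, for any decision rule $\mathcal C$, let $\varepsilon(\mathcal C)$ be its true error and $\hat\varepsilon(\mathcal C)$ its error on the classes $\mathcal N(\tilde\mu_i,\tilde\Sigma)$. We set $\hat\varepsilon=1/2$ if $\tilde\Sigma$ is not positive definite.

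**Theorem 2** *(Universal G-estimator) Assume (a)–(e). W.o.p., $\tilde\Sigma$ is positive definite. For every equivariant $w$ with $\|w\|\le1$, w.o.p.*

$$
|w^T(\tilde\mu_0-\mu_0)|+|w^T(\tilde\mu_1-\mu_1)|+|w^T(\tilde\Sigma-\Sigma)w|\le n^{-c_0}.\tag{4}
$$

*For every equivariant $w\ne0$, w.o.p.*

$$
\sup_{w_0\in\mathbb R}|\hat\varepsilon(w,w_0)-\varepsilon(w,w_0)|\le n^{-c_0}.\tag{5}
$$

*In particular, $\hat\varepsilon-\varepsilon\to0$ almost surely along any sequence of such populations and algorithms.*

**Proof:** See Appendix C-C.

The surrogate statistics rotate with the training set. An equivariant algorithm may therefore compute them and optimize against them, and (5) still holds. A union bound makes (5) simultaneous over $\exp(n^{1/20})$ equivariant algorithms, each of which may use the results of the earlier ones. In general adaptive data analysis, such reuse is protected by perturbing the answers [16]. Here the whole surrogate can be released.

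**Corollary 1** *(Nonlinear rules) Assume (a)–(e), and let $W\in\mathbb R^{p\times q}$ be equivariant with $q\le n^{c_0/3}$. W.o.p., every rule $\mathcal C(x)=g(W^Tx)$, with $g:\mathbb R^q\to\{0,1\}$ measurable, satisfies $|\hat\varepsilon(\mathcal C)-\varepsilon(\mathcal C)|\le n^{-c_0/2}$.*

**Proof:** The Gram–Schmidt procedure is equivariant, so we may assume that the nonzero columns of $W$ are orthonormal. Apply (4) to the columns and to their pairwise averages. The true and surrogate means of $W^Tx$ differ by $O(qn^{-c_0})$, and so do the covariances in Frobenius norm. By (e) and Pinsker's inequality, the two Gaussian laws are within $O(qn^{-c_0})$ in total variation. ∎

This covers neural networks of any depth whose first layer has width $q$ and is trained by gradient descent from an isotropic Gaussian initialization.

The proofs use only that $\hat M$ has a bounded number of columns, so they apply to any fixed number of classes. If $w$ is unchanged by translations of the data, one may use the single column $\sqrt{n_0n_1/(nN)}\,\hat\mu$. The overall sample mean is then independent of $w$ and needs no correction, and (c) can be weakened to $\|\mu_1-\mu_0\|\le\Theta$.

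### B. Tuning the Weight Vector

The family proposed in [1] is

$$
w(\alpha)=\alpha w+(1-\alpha)\frac{w^T\hat\mu}{\hat\mu^T\hat\mu}\,\hat\mu .
$$

**Corollary 2** *(Oracle tuning) Assume (a)–(e) and let $w$ be equivariant. Let $(\hat\alpha,\hat w_0)$ minimize $\hat\varepsilon(w(\alpha),w_0)$ over $\mathbb R^2$ to within $1/n$. Then w.o.p.*

$$
\varepsilon(w(\hat\alpha),\hat w_0)\le\inf_{\alpha,w_0}\varepsilon(w(\alpha),w_0)+3n^{-c_0/2}.
$$

**Proof:** Apply Corollary 1 to $W=[w,\hat\mu]$. ∎

The same estimator identifies the limit of all such tuning.

**Corollary 3** *(Optimal weight vector) Assume (a)–(e). Let $\mathcal C^*$ be the Bayes rule of the surrogate classes, with weight vector $\tilde\Sigma^{-1}(\tilde\mu_1-\tilde\mu_0)$. For every $W$ as in Corollary 1, w.o.p.*

$$
\varepsilon(\mathcal C^*)\le\inf_g\varepsilon\big(g(W^T\cdot)\big)+2n^{-c_0/2}.
$$

**Proof:** The rule $\mathcal C^*$ minimizes $\hat\varepsilon$. Its weight vector, set to zero when $\tilde\Sigma$ is not positive definite, is equivariant. Apply Corollary 1 to this vector and to $W$. ∎

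In particular, $\mathcal C^*$ is asymptotically at least as good as SVM or logistic regression with a ridge penalty chosen by an oracle from any grid of polynomial size. For comparison, the optimization in [3] is over spectral rules and assumes a random isotropic mean.

### C. Distinct Covariances and Non-equivariant Algorithms

Neither structural hypothesis of Theorem 2 can be removed. With distinct covariances, $\Sigma$ is replaced by $\Sigma_i$ in the $i$th term of (1).

**Theorem 3** *(No universal estimator) Let $n_0=n_1$ and $\pi_0=\pi_1$. There are constants $\Theta,c>0$ and a sequence $(n,p)\to\infty$ satisfying (a) such that every estimator $\check\varepsilon(\mathcal T,w,w_0)\in[0,1]$ obeys*

$$
\liminf_{n\to\infty}\ \sup\ \mathbb E|\check\varepsilon-\varepsilon|\ge c
$$

*in each of the following settings. The supremum is over the stated populations and algorithms, with means satisfying (c).*

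1. *The common covariance is $I$, and the algorithm is arbitrary.*
2. *The covariances $\Sigma_0,\Sigma_1$ each satisfy (d) and (e), and the algorithm is equivariant.*

**Proof:** See Appendix D.

## IV. Conclusion

For Gaussian classes with a common covariance, the training set and the finished classifier asymptotically determine the test error of every rotation-equivariant linear method. The training procedure need not be known. This supplies the criterion that weight vector tuning needs in order to avoid retraining, and Theorem 3 shows that both equivariance and the common covariance are essential.

The results are asymptotic. The exponent $c_0$ given by the proof is very small, the bandwidth $\eta$ was chosen for convenience, and we make no claim about accuracy at moderate sample sizes. The optimal rate and the case $p/n\to1$ remain open.

## Appendix A. Analysis of the Resolvent

Let $M$ be the population counterpart of $\hat M$. Put $E=\hat M-M$, $A=\Sigma^{-1}$ and $\gamma=p/N$. The columns of $E$ are independent $\mathcal N(0,\Sigma/N)$ vectors, independent of $S$. We can write $S=Y^TY$ with $Y=N^{-1/2}\Gamma\Sigma^{1/2}$, where $\Gamma$ is a standard Gaussian $N\times p$ matrix.

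The extreme nonzero singular values of $\Gamma$ lie between $|\sqrt N-\sqrt p|-t$ and $\sqrt N+\sqrt p+t$ with probability at least $1-2e^{-t^2/2}$ [17]. Hence there is a fixed compact interval $\mathcal I\subset(0,\infty)$ that w.o.p. contains all positive eigenvalues of $S$, at distance at least $c$ from its endpoints. Also $\|\hat M\|+\|E\|\le C$ w.o.p.

Let $\nu$ place mass $1/N$ at each eigenvalue of $\Sigma$, so that its total mass is $\gamma$. Define

$$
\hat m(z)=\tfrac1N\operatorname{tr}(YY^T-z)^{-1},\qquad m(z)=\mathbb E\hat m(z),\qquad \zeta(m)=-\frac1m+\int\frac{\sigma\,d\nu(\sigma)}{1+m\sigma}.
$$

Note that $1/\tau(z)=-z\hat m(z)$.

**Lemma 2** *W.o.p., uniformly over $z,z'$ in $\{|z|\le2/\eta,\ |\operatorname{Im}z|\ge\eta\}$, the following hold with errors $O(\eta^{20})$:*

$$
\hat m(z)\approx m(z),\qquad \zeta(m(z))\approx z,\qquad \tfrac1N\operatorname{tr}\Sigma G(z)\approx\tau(z)-1,\tag{6}
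$$

$$
E^TG(z)\hat M\approx(\tau(z)-1)I,\tag{7}
$$

$$
\hat M^TG(z)\Sigma G(z')\hat M\approx\tau(z)\tau(z')\,\hat M^TG(z)SG(z')\hat M.\tag{8}
$$

**Proof:** Write $G=G(z)$, $G'=G(z')$, $\kappa=1/\tau(z)$ and $\kappa'=1/\tau(z')$. We have $\|G\|\le\eta^{-1}$, $SG=I+zG$ and $\|YG\|\le C\eta^{-3/2}$.

Consider the normalized traces of $G$, $\Sigma G$, $SG$, $G\Sigma G'$ and $GSG'$, their bilinear forms in fixed unit vectors, and $\hat m$. Each is bounded by $C\eta^{-3}$. Each is a Lipschitz function of $\Gamma$ with constant $C\eta^{-5}N^{-1/2}\le C\eta^{45}$. By Gaussian concentration, each is w.o.p. within $\eta^{40}$ of its mean. A net of polynomial size makes this uniform in $z,z'$.

Gaussian integration by parts in the rows of $Y$ gives

$$
\mathbb E[SG]=\mathbb E[\kappa\Sigma G]-\tfrac1N\mathbb E[\Sigma GSG],\tag{9}
$$

$$
\mathbb E\big[(1+\tfrac1N\operatorname{tr}\Sigma G)\,GSG'\big]=\mathbb E[\kappa'G\Sigma G']-\tfrac1N\mathbb E[G\Sigma(G+G')SG'].\tag{10}
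$$

The last terms have norm $O(\eta^{-4}/N)$. By concentration, in traces and bilinear forms we may drop these terms, and factor or remove the expectations, at a cost of $O(\eta^{37})$. Moreover $|\operatorname{Im}m|\ge c\eta^3$, and w.o.p. $|\operatorname{Im}\hat m|\ge c\eta^3$, so $|\tau|\le C\eta^{-4}$.

The trace of (9) now gives the third relation in (6). Conditioning on $\hat M$ in (10) gives (8). Conditioning on $S$ and using concentration of Gaussian linear and quadratic forms in $E$ gives (7).

Finally, (9) yields $-z(I+m\Sigma)\mathbb EG=I+O(\eta^{37})$ in spectral norm, and $\|(I+m\Sigma)^{-1}\|\le C\eta^{-3}$. Therefore

$$
1+zm=\tfrac1N\operatorname{tr}(I+z\,\mathbb EG)=\int\frac{m\sigma}{1+m\sigma}\,d\nu+O(\eta^{34}).
$$

Division by $m$ gives the second relation in (6). ∎

## Appendix B. Analysis of the Population Covariance on Spectral Windows

Let $P_J$ be the spectral projection of $S$ for an interval $J$. Let $h_0$ be a small constant depending on $\Theta$.

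**Lemma 3** *Fix $h\in[\eta,h_0]$. W.o.p., $|\tau(\lambda+\mathrm ih)|\ge c$ for all $\lambda\in\mathcal I$, and for every interval $J\subset(0,\infty)$ of length at most $h$ there are scalars $s_J,a_J=O(1)$ with*

$$
\|P_J(\Sigma-s_JI)P_J\|+\|P_J(\Xi-s_JI)\|+\|P_J(A-a_JI)P_J\|\le Ch^{1/10}.
$$

The proof occupies this appendix. We show that an atypical eigenvector is exponentially unlikely, with an exponent large enough to pay for a net of the whole window.

### A. The Rate Function

Fix $\lambda\in\mathcal I$. Put $\delta=h^{1/10}$ and $m_0=m(\lambda+\mathrm ih)$. For a complex variable $m\neq0$, let

$$
\Psi(m)=-\lambda\operatorname{Re}m+\int\log|1+m\sigma|\,d\nu-\log|m|.
$$

**Lemma 4** *We have $c\le|m_0|\le C$. For every real $s$ with $|s|\ge2\delta$,*

$$
\omega(s):=\max_{|m|=|m_0|e^s}\Psi(m)-\Psi(m_0)\ge c\delta^4 .
$$

**Proof:** With $\varphi=m\sigma/(1+m\sigma)$, direct calculation gives

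$$
m\zeta=-1+\int\varphi\,d\nu,\qquad m^2\zeta'=1-\int\varphi^2d\nu,\qquad \operatorname{Im}\zeta=\frac{\operatorname{Im}m}{|m|^2}\Big(1-\int|\varphi|^2d\nu\Big).\tag{11}
$$

By (6), $\zeta_0:=\zeta(m_0)=\lambda+\mathrm ih+O(\eta^{20})$. Hence $\int|\varphi|^2d\nu<1$ at $m_0$, and $|m_0\zeta_0|\le1+\sqrt\gamma$. This bounds $|m_0|$ above. It is bounded below because $|\zeta(m)|\ge1/|m|-C$ for small $|m|$.

The function $N\Psi$ is the logarithm of the modulus of a function holomorphic on $\mathbb C\setminus\{0\}$. By the three-circle theorem, $\omega$ is convex. We treat $s>0$; the other side is identical.

*Step 1: $0\le\omega(0)\le Ch$.* Write $m_0=x_0+\mathrm iy_0$. On the circle $|m|=|m_0|$, $\Psi$ is a concave function of $x=\operatorname{Re}m$. Its derivative at $x_0$ is

$$
-\lambda+\int\frac{\sigma\,d\nu}{|1+m_0\sigma|^2}=\operatorname{Re}\zeta_0-\lambda+\frac{x_0}{y_0}\operatorname{Im}\zeta_0 .
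$$

Since $x_0(x-x_0)\le y_0^2$ for $|x|\le|m_0|$, the tangent line bound proves the claim.

*Step 2: $\omega(\delta)\ge-C\sqrt h$.* For real $|t|\le1/2$, with $\varphi$ evaluated at $m_0$,

$$
\Psi((1+t)m_0)-\Psi(m_0)=t\operatorname{Re}[m_0(\zeta_0-\lambda)]+\int\big(\log|1+t\varphi|-t\operatorname{Re}\varphi\big)d\nu+O(t^2).
$$

The average of the integrand over $t\in[\sqrt h,2\sqrt h]$ is at least $-Ch|\varphi|^2$. For $\sqrt h|\varphi|\le1/4$ this follows from Taylor's formula. Otherwise it follows because the average of $\log|1+t\varphi|$ is at least $\log(\sqrt h|\varphi|)-C$. Thus $\omega(s_1)\ge-Ch$ for some $s_1$ of order $\sqrt h$. Convexity and Step 1 give the claim.

*Step 3: $\omega$ cannot be nearly constant on $[0,2\delta]$.* Put $\epsilon=\max\{\omega(2\delta),0\}+C\sqrt h$, with $C$ large enough that $\omega\le\epsilon$ on $[0,2\delta]$ and $\omega(\delta)\ge-\epsilon$. Let $m_1$ attain $\omega(\delta)$. By conjugation symmetry we may take $\operatorname{Im}m_1\ge0$.

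On the disc with center $m_1$ and radius $\delta|m_1|/2$, the function $V=\Psi(m_0)+\epsilon-\Psi$ is nonnegative and superharmonic. Since $V(m_1)\le2\epsilon$, its mean on this disc is at most $2\epsilon$. The open subdisc with center $m_2=m_1+\mathrm i\delta|m_1|/4$ and half the radius lies in the upper half-plane. There $V$ is harmonic, so $V(m_2)\le8\epsilon$.

On this subdisc, $\Psi$ is the real part of a primitive of $\zeta-\lambda$. The derivative estimates for nonnegative harmonic functions give

$$
|\zeta(m_2)-\lambda|\le C\epsilon/\delta,\qquad|\zeta'(m_2)|\le C\epsilon/\delta^2.
$$

Use (11) at $m_2$, where $\operatorname{Im}m_2\ge c\delta$. We obtain

$$
2\int(\operatorname{Im}\varphi)^2d\nu=\int|\varphi|^2d\nu-\operatorname{Re}\int\varphi^2d\nu\le\frac{C\epsilon}{\delta^2},\qquad
\int\operatorname{Im}\varphi\,d\nu=\operatorname{Im}[m_2\zeta(m_2)]\ge c\delta-\frac{C\epsilon}\delta .
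$$

By Cauchy–Schwarz these force $\epsilon\ge c\delta^4$. Since $\delta^4=h^{2/5}$ and $h_0$ is small, $\omega(2\delta)\ge c\delta^4>\omega(0)$. Convexity extends the bound to all $s\ge2\delta$. ∎

### B. Counting Atypical Eigenvectors

For a unit vector $u$, put $t=u^T\Sigma u$ and $a=u^TAu$. Let $\varrho(\lambda,u)$ be the intensity of eigenpairs of $S$ with $\lambda>0$, the sign of each eigenvector being random. It is taken with respect to $d\lambda$ and the uniform probability measure $du$.

Write $Y=\sqrt\lambda\,vu^T+Y_u$, where $\|v\|=1$, $Y_uu=0$ and $v^TY_u=0$. This parameterization covers each eigenpair twice. In the variables $(\sqrt\lambda,u,v,Y_u)$ its Jacobian is

$$
\left|\det\begin{pmatrix}\sqrt\lambda I_{N-1}&-Y_u\\-Y_u^T&\sqrt\lambda I_{p-1}\end{pmatrix}\right|=\lambda^{(p-N)/2}|\det(Y_uY_u^T-\lambda I_{N-1})| .
$$

The compression of $A$ to $u^\perp$ has determinant $t\det A$. Integrating the Gaussian density over $v$ and $Y_u$ therefore gives

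$$
\varrho(\lambda,u)=C_{N,p}\,\frac{\lambda^{(p-N-1)/2}e^{-N\lambda a/2}}{t^{(N-1)/2}\sqrt{\det\Sigma}}\ \mathbb E|\det(Y_uY_u^T-\lambda)|.\tag{12}
$$

Here $Y_u$ has $N-1$ independent centered Gaussian rows with covariance $(\Sigma-\Sigma uu^T\Sigma/t)/N$. By Stirling's formula,

$$
C_{N,p}=\tfrac14|\mathbb S^{N-1}||\mathbb S^{p-1}|(N/2\pi)^{(N+p-1)/2}\le N^Ce^{N/2}(e/\gamma)^{p/2}.
$$

We claim that, uniformly in $u$ and $\lambda\in\mathcal I$,

$$
\mathbb E|\det(Y_uY_u^T-\lambda)|\le\exp\{N(\Psi(m_0)-1+Ch)\}.\tag{13}
$$

Replacing $\lambda$ by $z=\lambda+\mathrm ih$ increases the left side. Realize $Y_u$ as the first $N-1$ rows of $Y(I-uu^T\Sigma/t)$. The two Gram matrices then differ by bounded rank, so interlacing gives

$$
|\det(Y_uY_u^T-z)|\le\big(C(1+\|S\|)/h\big)^C|\det(YY^T-z)|.
$$

The logarithm of the last determinant is $(C/h)$-Lipschitz in $\Gamma$. By Cauchy–Schwarz and Gaussian concentration, the left side of (13) is at most $\exp\{N\mathcal L(z)+CNh\}$, where $\mathcal L(z)=\frac1N\mathbb E\log|\det(YY^T-z)|$.

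To evaluate $\mathcal L$, compare it along $z=\lambda+\mathrm iy$, $h\le y\le1/\eta$, with

$$
F(z)=-\operatorname{Re}[zm(z)]+\int\log|1+m(z)\sigma|\,d\nu-\log|m(z)|-1 .
$$

At $y=1/\eta$, both equal $\log|z|+O(\eta)$. By (6),

$$
|\partial_y(F-\mathcal L)|\le|m'(z)|\,|\zeta(m(z))-z|\le C\eta^{20}/y^2 .
$$

Hence $\mathcal L(\lambda+\mathrm ih)=\Psi(m_0)-1+O(h)$, which proves (13).

Now take any $m$ with $\Psi(m)$ finite. The matrix $B=A+2(\operatorname{Re}m)I+|m|^2\Sigma$ is positive definite, and $\det B=|\det(I+m\Sigma)|^2/\det\Sigma$. Put

$$
\beta=u^TBu=a+2\operatorname{Re}m+|m|^2t .
$$

The function $f_m(u)=\sqrt{\det B}\,\beta^{-p/2}$ integrates to one, being the density of the direction of a $\mathcal N(0,B^{-1})$ vector. Let $\psi(x)=x-1-\log x$. Substituting (13) into (12) and expressing $\det\Sigma$ through $f_m$ gives

$$
\varrho(\lambda,u)\le f_m(u)\exp\Big\{N\Big[Ch+\Psi(m_0)-\Psi(m)+\tfrac12\psi(\lambda|m|^2t)-\tfrac\gamma2\psi(\lambda\beta/\gamma)\Big]\Big\}.\tag{14}
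$$

First consider the vectors with $|\log(\lambda|m_0|^2t)|\ge5\delta$. Split this range of $t$ into $O(N)$ intervals of length at most $1/N$. In each, fix a point $t_*$ and choose $m$ to maximize $\Psi$ on the circle $\lambda|m|^2t_*=1$. By Lemma 4, the bracket in (14) is at most $-c\delta^4$.

For the remaining vectors take $m=m_0$. The bracket is then at most $C\delta^2-c(\lambda\beta-\gamma)^2$, which is at most $-\delta^2$ unless $|\lambda\beta-\gamma|\le C\delta$.

Define

$$
s_h(\lambda)=\frac1{\lambda|m_0|^2},\qquad a_h(\lambda)=\frac{\gamma-1}\lambda-2\operatorname{Re}m_0 .
$$

Call $(\lambda,u)$ *atypical* if $\lambda\in\mathcal I$ and $|t-s_h(\lambda)|+|a-a_h(\lambda)|>C_1\delta$, where $C_1$ is a large constant. Integrating (14) over the two cases shows that

$$
\mathbb E\,\#\{j:(\lambda_j,u_j)\text{ is atypical}\}\le\exp(-cNh^{2/5}).\tag{15}
$$

### C. From Eigenvectors to Windows

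By (6) and Lemma 4, w.o.p. $|\hat m(\lambda+\mathrm ih)|\le C$ on $\mathcal I$. This gives the lower bound on $|\tau|$. Taking imaginary parts shows that at most $CNh$ eigenvalues lie within distance $h$ of any positive eigenvalue. Condition on an eigenvalue matrix $\Lambda$ with this property and with its positive entries in $\mathcal I$.

Choose the eigenbasis $U$ uniformly within each eigenspace. Its conditional density with respect to Haar measure is proportional to $\exp(-\frac N2\operatorname{tr}AU\Lambda U^T)$.

Fix $j$ with $\lambda_j>0$, and a unit vector $v$ supported on $\{l:|\lambda_l-\lambda_j|\le h\}$. Let $R$ be the reflection exchanging the $j$th coordinate vector with $v$, or the identity if they coincide. The matrix $R\Lambda R^T-\Lambda$ has rank at most two and norm at most $2h$. The map $U\mapsto UR$ therefore changes the density by a factor of at most $e^{CNh}$, and

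$$
\mathbb P\{(\lambda_j,Uv)\text{ atypical}\mid\Lambda\}\le e^{CNh}\,\mathbb P\{(\lambda_j,u_j)\text{ atypical}\mid\Lambda\}.
$$

Sum over $j$ and over a $1/4$-net of such vectors $v$, which has size at most $e^{CNh}$. By (15), the total probability is at most $\exp(CNh-cNh^{2/5})$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on the net. This proves the bounds for $\Sigma$ and $A$, with $s_J=s_h(\lambda_j)$ and $a_J=a_h(\lambda_j)$ for any $\lambda_j\in J$.

Finally, (15) with $h=\eta$, together with (6), gives $u_l^T\Sigma u_l=\xi_l+O(\eta^{1/10})$ for every $\lambda_l>0$. Hence $\xi_l=s_J+O(h^{1/10})$ whenever $\lambda_l\in J$. Lemma 3 follows. ∎

## Appendix C. Derivation of the G-estimator of the Probability of Misclassification

### A. Identities Obtained from Rotations

Rotate the population by a Haar orthogonal matrix $O$ before drawing $\mathcal T$. For an equivariant algorithm, this leaves the law of every scalar in Theorems 1 and 2 unchanged. We work in this model, and $M,\Sigma,A,E$ now refer to the rotated population. Lemmas 2 and 3 hold conditionally on $O$.

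Call a quantity *observable* if it is a function of $\mathcal T$ and the seed. Given these, $O$ has a density proportional to $e^{\ell}$, where

$$
\ell=-\tfrac N2\operatorname{tr}A(S+EE^T).
$$

We will differentiate in $O$ with all observables held fixed. This is why no regularity of the algorithm is needed. In this appendix $x$ and $y$ denote generic vectors.

**Lemma 5** *Let $x,y$ be observable, with norms at most $C$ w.o.p. Let $P$ be an observable orthogonal projection with $P\hat M=0$. Then w.o.p.*

$$
x^T[\Sigma,S]y=x^TE\hat M^T\Sigma y-x^T\Sigma\hat ME^Ty+O(\eta^{20}),\tag{16}
$$

$$
\tfrac{\operatorname{tr}P}N\,x^TE=x^T[A,S]PE+O(\|\hat M^Tx\|+\eta^{20}),\tag{17}
$$

$$
\tfrac{\operatorname{tr}P}N\,x^T\Sigma y-\tfrac{\operatorname{tr}P\Sigma}N\,x^Ty=x^T[A,S]P\Sigma y+O(\|\hat M^Tx\|+\eta^{20}).\tag{18}
$$

**Proof:** Condition on the observables, on the event that $S,\hat M,x,y$ have bounded norms. An antisymmetric matrix $\Omega(O)$ defines the vector field $\dot O=\Omega O$. Along it, $\dot\Sigma=[\Omega,\Sigma]$, $\dot A=[\Omega,A]$ and $\dot M=\Omega M$. Therefore

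$$
\dot\ell=-N\operatorname{tr}\Omega A(S+E\hat M^T).
$$

Let $\partial_{jl}$ be the derivative for the constant matrix $e_je_l^T-e_le_j^T$, where the $e_j$ are coordinate vectors. For $\Omega=fg^T-gf^T$, the divergence with respect to Haar measure is $\sum_{j,l}\partial_{jl}(f_jg_l)$. We use three choices, in which $v$ is a column of $M$:

| $f$ | $g$ | divergence |
|---|---|---|
| $\Sigma x$ | $\Sigma y$ | $0$ |
| $x$ | $Pv$ | $x^TPv-(\operatorname{tr}P)\,x^Tv$ |
| $x$ | $P\Sigma y$ | $x^T[P,\Sigma]y-(\operatorname{tr}P)\,x^T\Sigma y+(\operatorname{tr}P\Sigma)\,x^Ty$ |

In the first row, differentiating $g$ contributes $(\operatorname{tr}\Sigma)x^T\Sigma y-p\,x^T\Sigma^2y$, and differentiating $f$ contributes its negative.

Let $Z$ be the sum of $\dot\ell$ and the divergence, and let $O_t$ be the flow. The change of variables $O\mapsto O_t$ gives $\mathbb E\exp\int_0^tZ(O_s)\,ds=1$. In all three cases $\|\Omega\|\le C$, and the displayed formulas show that $|\dot Z|\le CN$ on the whole group. Hence $\mathbb Ee^{tZ}\le e^{CNt^2}$ for every real $t$, and $|Z|\le N\eta^{20}$ w.o.p.

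For the first row, this bound is (16). For the other two, $\hat M^Tg=0$, so

$$
\dot\ell/N=x^T[A,S]g+O(\|\hat M^Tx\|).
$$

This gives (18) and, after substituting $M=\hat M-E$, also (17). ∎

### B. Proof of Theorem 1

The residual $r$ is observable. By Lemma 1, w.o.p. $[r]_{\hat M}\le C\epsilon_0$, where $\epsilon_0=\sqrt\eta$. Set $\epsilon_{j+1}=\epsilon_j^{1/100}$. We show in turn that, w.o.p.,

$$
[r]_E\le C\epsilon_1,\qquad[r]_{\Sigma\hat M}\le C\epsilon_2,\qquad|r^T(\Sigma-\Xi)y|\le C\epsilon_3 .\tag{19}
$$

Since $M^Tr=\hat M^Tr-E^Tr$ and $\epsilon_3$ is a fixed negative power of $n$, these bounds and (b) prove the theorem.

Each bound uses its own scale $h\ge\eta$, a negative power of $n$. For integers $0\le k\le C/h$, let $\chi_k(\lambda)=(1-|\lambda/h-k|)_+$ and $r_k=\chi_k(S)r$. Then $r=\sum_kr_k$ and $\sum_k\|r_k\|^2\le1$. For $\|B\|\le C$,

$$
\|B^Tr_k\|\le[r]_B/h,\qquad[r]_B\le\sum_k\|B^Tr_k\|+Ch.\tag{20}
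$$

The second inequality follows by piecewise linear interpolation of the test function. Because of the spectral gap at zero, $r_0$ is the projection of $r$ on $\ker S$, and $\|\hat M^Tr_0\|\le C\epsilon_0$. For $k\ge1$, we have $r_k=0$ unless $kh\in\mathcal I$.

Let $J_k=((k-1)h,(k+1)h)$ and $d_k=\operatorname{rank}P_{J_k}$. Let $P_k$ project on $\operatorname{range}(P_{J_k})\cap\ker\hat M^T$. Its rank is at least $d_k-2$.

#### 1) The error in the sample means

The commutator $[A,S]$ is unchanged when scalars are subtracted from $A$ and $S$. Lemma 3 therefore gives

$$
\|P_{J_k}[A,S]P_{J_k}\|\le Ch^{11/10}
$$

for $k\ge1$. For $k=0$ the left side is zero. Given $O$, the matrices $E$ and $S$ are independent, so a chi-square bound gives

$$
\|P_{J_k}E\|^2\le C\max\{d_k/N,\ h^{11/10}\}.
$$

If $d_k\ge Nh^{11/10}$, apply (17) to $r_k$ and $P_k$. Otherwise use $\|E^Tr_k\|\le\|P_{J_k}E\|\,\|r_k\|$. In both cases,

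$$
\|E^Tr_k\|\le Ch^{11/20}\|r_k\|+C\epsilon_0h^{-3}.
$$

By (20) and Cauchy–Schwarz, $[r]_E\le C(h^{1/20}+\epsilon_0h^{-4})$. The choice $h=\epsilon_0^{1/5}$ proves the first bound in (19).

#### 2) The null space

If $p<N$, then $r_0=0$. Otherwise $p-N\ge cN$. Let $\xi$ be the value of $\Xi$ on $\ker S$. The imaginary part of the last relation in (6), at $z=\mathrm i\eta$, gives

$$
\xi=\frac{\operatorname{tr}P_{J_0}\Sigma}{p-N}+O(\eta).
$$

Together with Lemma 3, this shows that $\|\Xi\|\le C$. Apply (18) to $r_0$ and $P_0$. The commutator term vanishes, so for every bounded observable $y$, w.o.p.

$$
r_0^T(\Sigma-\xi I)y=O(\epsilon_0).\tag{21}
$$

Taking the columns of $\hat M$ for $y$ gives $\|r_0^T\Sigma\hat M\|\le C\epsilon_0$.

#### 3) An identity for the positive windows

For $k\geq1$ with $kh\in\mathcal I$, put $G_k=G(kh+\mathrm ih)$ and $J_k'=[kh-\sqrt h,kh+\sqrt h]$. Let $\Delta_k$ be either $\Sigma-\Xi$ or $\Sigma-s_{J_k'}I$. In both cases

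$$
[\Sigma,S]G_k=\Delta_k-G_k^{-1}\Delta_kG_k .
$$

Apply (16) to $r_k$ and to the real and imaginary parts of $hG_ky$. Using $\|E^Tr_k\|\le C\epsilon_1/h$, we obtain

$$
r_k^T\Delta_ky+r_k^T\Sigma\hat M\,E^TG_ky=r_k^TG_k^{-1}\Delta_kG_ky+O(\epsilon_1h^{-2}).\tag{22}
$$

The vector $G_k^{-1}r_k$ lies in the window $J_k'$ and has norm at most $Ch\|r_k\|$. Lemma 3 at scale $2\sqrt h$ gives

$$
|r_k^TG_k^{-1}\Delta_kG_ky|\le C\|r_k\|\Big(h^{1/20}\|hG_ky\|+\|(I-P_{J_k'})hG_ky\|\Big).
$$

For every real $\lambda$, the sum $\sum_kh^2/((\lambda-kh)^2+h^2)$ is at most $C$. Its part with $|\lambda-kh|>\sqrt h$ is at most $C\sqrt h$. By Cauchy–Schwarz,

$$
\sum_k|r_k^TG_k^{-1}\Delta_kG_ky|\le Ch^{1/20}.\tag{23}
$$

#### 4) The covariance of the residual

First take $\Delta_k=\Sigma-s_{J_k'}I$, and let $y$ run over the columns of $\hat M$. The left side of (22) becomes

$$
r_k^T\Sigma\hat M\,(I+E^TG_k\hat M)+O(\epsilon_0/h).
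$$

By (7), the matrix in parentheses is $\tau(kh+\mathrm ih)I+O(\eta^{20})$. Its inverse is bounded, by Lemma 3. Equations (20)–(23) now give

$$
[r]_{\Sigma\hat M}\le C(h^{1/20}+\epsilon_1h^{-3}).
$$

The choice $h=\epsilon_1^{1/5}$ proves the second bound in (19).

Next take $\Delta_k=\Sigma-\Xi$, the given vector $y$, and a new scale $h$. By the bound just proved, the second term on the left of (22) is $O(\epsilon_2h^{-2})$. Summing (22) over $k$ and adding (21) gives

$$
|r^T(\Sigma-\Xi)y|\le C(h^{1/20}+\epsilon_2h^{-3}).
$$

The choice $h=\epsilon_2^{1/5}$ completes the proof of (19). ∎

### C. Proof of Theorem 2

Put $v_j=\eta\,(u_j^Tb)\,\hat M^Tu_j\in\mathbb R^2$. Then $\sum_j\|v_j\|\le\eta\|b\|\|\hat M\|_F\le C/\eta$, and

$$
Kb=\operatorname{Im}\sum_jG(z_j)\hat Mv_j,\qquad\tilde Kb=\operatorname{Im}\sum_j\tau(z_j)G(z_j)\hat Mv_j .
$$

Lemma 2 is uniform in the spectral parameters, so it applies at the random points $z_j$ and $\bar z_j$. Equations (7) and (8) yield

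$$
E^TKb=\hat M^TLb+O(\eta^{19}),\qquad(Kb)^T\Sigma(Kb)=(\tilde Kb)^TS(\tilde Kb)+O(\eta^{18}).
$$

On the other hand,

$$
M^Tw=\hat M^Tw-E^TKb-E^Tr,\qquad w^T\Sigma w=(Kb)^T\Sigma(Kb)+r^T\Sigma(2w-r).
$$

Apply (19) with $y=(2w-r)/3$ and compare with (3). The left side of (4) is $O(\epsilon_3)$.

A uniformly random unit vector in the lowest eigenspace of $\tilde\Sigma$ is equivariant. Applying the bound to it shows that $\lambda_{\min}(\tilde\Sigma)\ge\Theta^{-1}-C\epsilon_3>0$ w.o.p.

For (5), normalize $w$ to unit length. Then $w^T\Sigma w\ge\Theta^{-1}$, so in each class the true and surrogate laws of the score are within $O(\epsilon_3)$ in total variation. Choosing $c_0$ so that $\epsilon_3=o(n^{-c_0})$ gives (4) and (5). Almost sure convergence follows from the Borel–Cantelli lemma. ∎

## Appendix D. Derivation of the Impossibility Result

### A. Informed and Uninformed Algorithms

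Let $v$ be uniform on the sphere of radius $\rho$ in $\mathbb R^p$, where $\rho>0$ is a small constant. Put

$$
\mu_1=-\mu_0=Ov,\qquad\Sigma_i=OD_iO^T .
$$

In setting 1, take $O=D_0=D_1=I$. In setting 2, $O$ is an independent Haar matrix and the matrices $I\preceq D_i\preceq CI$ are specified below. The ratio $n/p$ is a fixed large even integer. All biases are zero and all weight vectors have unit length. In this appendix, $c$ and $C$ are absolute constants.

We will construct algorithms $\mathcal A_v$ such that, when $v$ is the true value,

$$
\mathbb P\{w^T\mu_1\ge\rho/2\}\to1.\tag{24}
$$

Their average error is then at most $\frac12-c\rho+o(1)$.

Define one further algorithm $\mathcal B$. It draws $v'$ from the conditional law of $v$ given $\mathcal T$, and then runs $\mathcal A_{v'}$. The pair $(\mathcal T,w)$ has the same law under $\mathcal B$ as under $\mathcal A_v$ with the true $v$. In setting 2, the conditional law of $v$ is unchanged when $\mathcal T$ is rotated. Thus $\mathcal B$ is equivariant whenever every $\mathcal A_v$ is.

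Under $\mathcal B$, the vector $w$ depends on the population only through $\mathcal T$. Since $\mu_1$ is independent of $O$, mutual information satisfies

$$
I(\mu_1;w)\le I(\mu_1;\mathcal T\mid O)\le n\rho^2/2 .
$$

For a fixed unit vector $u$ and $s>0$, we have $\mathbb Ee^{s|u^T\mu_1|}\le2e^{s^2\rho^2/(2p)}$. The Donsker–Varadhan inequality, used as in [18], gives $\mathbb E|w^T\mu_1|\le\rho^2\sqrt{n/p}+o(1)$. The average error of $\mathcal B$ is therefore at least $\frac12-\rho^2\sqrt{n/p}-o(1)$.

For small $\rho$, the two average errors differ by a positive constant. Any estimator $\check\varepsilon$ has the same expectation in the two experiments. Its mean absolute error is thus at least half this constant for some population and some algorithm.

It remains to prove (24). In setting 1, let $\mathcal A_v$ return $v/\rho$.

### B. Distinct Covariances

Kassabov [19] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs are expanders. Equivalently, there are constants $d$ and $c>0$ such that each symmetric group $\mathfrak S_q$ has generators $\Pi_1,\dots,\Pi_d$ with the following property. In every orthogonal representation, every unit vector orthogonal to the invariant vectors is moved by at least $c$ by some generator.

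Apply this to conjugation on $q\times q$ matrices. The invariant matrices are spanned by $I$ and $\mathbf 1\mathbf 1^T/q$, and the latter has Frobenius norm one. Projection on the invariants is an average of conjugates, so it does not increase the spectral norm. Thus, for $\|X\|\le1$,

$$
\min_{\beta\in\mathbb R}\|X-\beta I\|_F\le C\Big(1+\sum_l\|[X,\Pi_l]\|_F\Big).\tag{25}
$$

Let $k=d+2$ and $p=kq$. Set

$$
D_0=\operatorname{diag}(1,\dots,k)\otimes I_q,\qquad D_1=kI+H .
$$

Here $H$ is the symmetric block matrix with $H_{1j}=I_q$ for $j\ge2$ and $H_{2,l+2}=\Pi_l$ for $1\le l\le d$. Its other blocks on or above the diagonal are zero. Both $D_i$ have spectrum in $[1,2k]$.

Let $R$ be orthogonal and put $e=\sum_i\|[R,D_i]\|_F$. The commutator with $D_0$ bounds the off-diagonal blocks of $R$ by $e$ in Frobenius norm. The block-diagonal part of $R$ therefore commutes with $H$ up to $Ce$. The blocks $H_{1j}$ give $\|R_{jj}-R_{11}\|_F\le Ce$, and the blocks $H_{2,l+2}$ then give $\|[R_{11},\Pi_l]\|_F\le Ce$. By (25),

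$$
\min_\beta\|R-\beta I\|_F\le C(1+e).\tag{26}
$$

Let $\hat\Sigma_0,\hat\Sigma_1$ be the class sample covariances. Choose an orthogonal $\hat O$ minimizing $\sum_i\|\hat\Sigma_i-\hat OD_i\hat O^T\|_F$. This choice can be made equivariant by applying a measurable selection to a Haar-rotated copy of the two matrices and rotating back. The algorithm $\mathcal A_v$ returns $w=\pm\hat Ov/\rho$, with the sign that makes $w^T\hat\mu\ge0$. It is equivariant for each fixed $v$.

With probability tending to one, $\|\hat\Sigma_i-\Sigma_i\|_F\le Cp/\sqrt n$. Then $R=O^T\hat O$ has $e\le Cp/\sqrt n$. If $n/p$ is large enough, (26) and $\|R\|_F=\sqrt p$ imply $|\operatorname{tr}R|\ge3p/4$.

Sample covariances do not depend on the means, so $v$ is independent of $R$. Hence

$$
|w^T\mu_1|=|v^TRv|/\rho=\rho\,|\operatorname{tr}R|/p+o_{\mathbb P}(1).
$$

Given $O$, the vector $\hat\mu-2\mu_1$ is centered Gaussian with covariance of norm $O(1/n)$, and it is independent of $(\hat O,v)$. The chosen sign is therefore correct with probability tending to one. This proves (24). Taking $\Theta$ large enough to cover $n/p$ and $2k$ completes the proof of Theorem 3. ∎
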